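\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[english]{babel}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{proposition}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem*{examples}{Examples}

\begin{document}

\title{An optimal Fenchel-Moreau theorem for $\bar L^0$-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y$ be a Banach space and $X$ a separating subspace of its dual. We show that a proper convex function $f\colon X\to\bar L^0$ satisfies $f(x)=\sup_{y\in L^0(Y)}\{\langle x,y\rangle-f^\ast(y)\}$ if and only if it is lower semi-continuous in order along those nets in $X$ which converge uniformly on the $\sigma(Y,X)$-compact absolutely convex Radon-Nikod\'ym subsets of $Y$. This deterministic test replaces the stable lower semi-continuity of Drapeau, Jamneshan and Kupper. Unless the measure is purely atomic, the topology is the finest possible one, and sequences suffice exactly when $Y=X^\ast$ and $Y$ has the Radon-Nikod\'ym property. On the dual of a non-reflexive space not even bounded nets suffice, so the Krein-\v{S}mulian theorem fails for $\bar L^0$-valued functions. The proofs rest on the Hahn-Banach-Kantorovich theorem and on a random convex subset of $\ell^1$.
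\end{abstract}

\maketitle

\section{Introduction}

This article determines how much lower semi-continuity is needed for an $\bar L^0$-valued convex function to equal its biconjugate.
Here $\bar L^0$ is the lattice of extended real-valued measurable functions on a $\sigma$-finite measure space $(\Omega,\mathcal F,\mu)$, modulo null sets.
Let $Y$ be a real Banach space, $X$ a subspace of $Y^\ast$ which separates the points of $Y$, and $L^0(Y)$ the space of strongly measurable $Y$-valued functions on $\Omega$.
For a proper convex function $f\colon X\to\bar L^0$ we study the representation
\begin{equation}\label{eq:rep}
f(x)=\sup_{y\in L^0(Y)}\{\langle x,y\rangle-f^\ast(y)\},\quad x\in X,
\end{equation}
where $f^\ast(y):=\sup_{x\in X}\{\langle x,y\rangle-f(x)\}$.
Drapeau, Jamneshan and Kupper \cite{DJK} proved, for a class of dual pairs of Banach spaces, that \eqref{eq:rep} is equivalent to stable lower semi-continuity.
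To verify that property one extends $f$ to step functions and tests the extension along all stable nets of step functions which converge against the random functionals in $L^0(Y)$.
We prove that it is enough to check
\begin{equation}\label{eq:lsc}
f(x)\le\liminf_\alpha f(x_\alpha)
\end{equation}
for ordinary nets in $X$, and only for those which converge to $x$ in a strong topology $\rho$.
This is the topology of uniform convergence on the absolutely convex $\sigma(Y,X)$-compact sets with the Radon-Nikod\'ym property (RNP). For $X=Y^\ast$ it is the Mackey topology.
We also compute the right-hand side of \eqref{eq:rep} for every proper convex $f$ (Theorem \ref{t:main}).
If $\mu$ is not purely atomic, we obtain the following sharp statements.
\begin{itemize}
\item[(a)] Condition \eqref{eq:lsc} for a locally convex topology $\tau$ implies \eqref{eq:rep}, for all proper convex $f$, if and only if $\tau\subset\rho$ (Theorem \ref{t:optimal}).
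\item[(b)] It suffices to check \eqref{eq:lsc} for $\sigma(X,Y)$-convergent sequences if and only if $Y=X^\ast$ and $Y$ has the RNP. In that case norm convergent sequences already suffice (Theorem \ref{t:seq}).
\item[(c)] For $X=Y^\ast$, it suffices to check \eqref{eq:lsc} for bounded weak$^\ast$ convergent nets if and only if $Y$ is reflexive (Theorem \ref{t:seq}).
\end{itemize}
Statement (c) has no scalar counterpart: for real-valued functions bounded nets always suffice, by the Krein-\v{S}mulian theorem.

Our approach is to stay in $X$ instead of passing to an $L^0$-module.
Condition \eqref{eq:lsc} yields affine minorants of $f$ whose linear parts are, locally on $\Omega$, dominated by continuous seminorms.
The RNP turns these linear parts into elements of $L^0(Y)$.
Conversely, a strongly measurable function is tight, and this makes \eqref{eq:lsc} necessary.
For (b) and (c) we construct a random convex set which is not closed, although its bounded parts acquire no new deterministic limit points.
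The missing limit points depend injectively on a uniformly distributed parameter, so that a fixed $x\in X$ is one of them with probability zero.

Besides \cite{DJK}, the closest earlier work is that of Kusraev and Kutateladze \cite[Chapter 4]{KK}, \cite{KK06}.
They describe semi-continuous convex operators with values in a Kantorovich space as envelopes of piecewise dominated affine operators.
Our Theorem \ref{t:minorant} is a local version of this description for $L^0$; we include a proof and do not claim it as new.
The contribution of this article is the passage to strongly measurable dual variables, together with the exact statements (a)--(c).
For linear maps, representation criteria in terms of almost everywhere convergence and their connection with the RNP are classical, see \cite{Bukhvalov,DU,GU}.
Fenchel-Moreau and Krein-\v{S}mulian theorems in $L^0$-modules can be found in \cite{FKV,GZZ,Zapata}. They concern functions and sets in a whole module, whereas our $f$ is evaluated only at deterministic points.
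Applications of \eqref{eq:rep} to vector optimization, including functions on $L^p$ with a Fatou type property, are given in \cite{GJ}.
Our counterexample starts from Ostrovskii's convex set whose weak$^\ast$ derived set is not closed \cite[Theorem 2]{Ostrovskii}, and it uses a tree in the manner of Stegall \cite{Stegall}.

Section \ref{s:minorant} fixes the setting and constructs the affine minorants.
Section \ref{s:main} contains the duality theorem and its optimality.
Section \ref{s:seq} treats sequences and bounded nets.

\section{Minorants of order lower semi-continuous functions}\label{s:minorant}

\subsection{Preliminaries}
Only the null sets of $\mu$ matter, so we take $\mu$ to be a probability measure.
We write $L^0$ for the real-valued elements of $\bar L^0$.
Relations in $\bar L^0$ hold almost everywhere (a.e.), and $\sup$ and $\inf$ denote essential suprema and infima.
These are always attained along a countable subfamily.
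A function $f\colon X\to\bar L^0$ is \emph{proper convex} if $f(x)>-\infty$ for all $x$, if $f(x_0)\in L^0$ for some $x_0$, and if $f(tx+(1-t)z)\le tf(x)+(1-t)f(z)$ for all $x,z\in X$ and $t\in(0,1)$.
The right-hand side of \eqref{eq:rep} is denoted by $f^{\ast\ast}(x)$.

The space $X$ carries the norm of $Y^\ast$ and need not be complete.
Closed unit balls are denoted by $B_X$, $B_Y$, and so on.
The canonical map $Y\to X^\ast$ is injective and contractive.
We write $Y=X^\ast$ if it is onto, in which case it is an isomorphism.
Every dual pair considered in \cite{DJK} fits into this setting, once $X$ is given the norm induced by $Y$.
Each $y\in L^0(Y)$ is essentially separably valued and thus has a tight law.
Hence, up to a null set, $\Omega$ is a countable union of sets $\{y\in K\}$ with $K$ norm compact and absolutely convex.

A closed bounded convex set $K\subset Y$ has the RNP if, on every probability space $(S,\mathcal S,\nu)$, each vector measure $G$ with $G(A)\in\nu(A)K$ for all $A\in\mathcal S$ has a Bochner integrable density.
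A Banach space has the RNP if its unit ball does.
We use the following known results.
\begin{itemize}
\item[(A)] (Hahn-Banach-Kantorovich, see \cite[Chapter 1]{KK}.) Let $E$ be a real vector space and $g\colon E\to L^0$ sublinear. Every linear map from a subspace of $E$ to $L^0$ which is dominated by $g$ has a linear extension to $E$ which is dominated by $g$.
\item[(B)] (See \cite[Chapters 2 and 3]{Bourgin}.) It is enough to test the RNP of $K$ on $(0,1)$ with the Lebesgue measure $\lambda$. Weakly compact convex sets have the RNP.
\item[(C)] (See \cite[Chapter 4]{Bourgin}, \cite{Stegall}.) The dual $X^\ast$ has the RNP if and only if every separable subspace of $X$ has a separable dual, and if and only if every nonempty subset of $B_{X^\ast}$ has nonempty relatively weak$^\ast$ open subsets of arbitrarily small diameter. For complete $X$ this means that $X$ is an Asplund space.
\end{itemize}

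Let $S:=\{-1,1\}^{\mathbb N}$ and let $\nu$ be the fair coin tossing measure on $S$.
Whenever $\mu$ is not purely atomic, we fix a set $\Omega_1$ of positive measure on which $\mu$ is atomless, and put $P:=\mu(\,\cdot\mid\Omega_1)$.
We also fix a measurable map $(\zeta,\theta)\colon\Omega_1\to S\times(0,1)$ whose law under $P$ is $\nu\otimes\lambda$.

\subsection{Order lower semi-continuity}
For a bounded set $K\subset Y$ let $p_K(x):=\sup_{y\in K}|\langle x,y\rangle|$.
Let $\mathcal R$ be the family of all norm bounded, absolutely convex, $\sigma(Y,X)$-compact subsets of $Y$ with the RNP.
We denote by $\rho$ the locally convex topology on $X$ generated by the seminorms $p_K$ with $K\in\mathcal R$.
The topology generated by the $p_K$ with $K$ norm compact and absolutely convex is denoted by $\kappa$.
By (B) one has $\sigma(X,Y)\subset\kappa\subset\rho$.
On norm bounded subsets of $X$ the topologies $\kappa$ and $\sigma(X,Y)$ coincide.

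\begin{examples}\leavevmode
\begin{enumerate}[a)]
\item If $X=Y^\ast$, for instance $X=L^\infty[0,1]$ and $Y=L^1[0,1]$, then $\mathcal R$ consists of all weakly compact absolutely convex sets. Thus $\rho$ is the Mackey topology of the pair.
\item If $Y=X^\ast$ has the RNP, then $B_{X^\ast}\in\mathcal R$ and $\rho$ is the norm topology. This covers all reflexive spaces and all spaces with a separable dual.
\end{enumerate}
\end{examples}

\begin{definition}
Let $\tau$ be a locally convex topology on $X$.
A function $f\colon X\to\bar L^0$ is \emph{order $\tau$-lower semi-continuous} if
\[
f(x)\le\liminf_\alpha f(x_\alpha):=\sup_\beta\inf_{\alpha\ge\beta}f(x_\alpha)
\]
for every net $(x_\alpha)$ in $X$ with $\tau$-limit $x$.
The \emph{$\tau$-envelope} of $f$ is
\[
f_\tau(x):=\sup_U\inf_{z\in x+U}f(z),\quad x\in X,
\]
where $U$ runs through the $\tau$-neighborhoods of $0$.
\end{definition}

Clearly $f_\tau\le f$.
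If $\tau$ becomes finer, then $f_\tau$ increases and order $\tau$-lower semi-continuity becomes a weaker requirement.

\begin{proposition}\label{p:lsc}
For $f\colon X\to\bar L^0$ consider the following statements.
\begin{itemize}
\item[(i)] $f$ is order $\tau$-lower semi-continuous.
\item[(ii)] $f=f_\tau$.
\item[(iii)] $f(x)\le\liminf_n f(x_n)$ a.e.\ for every sequence $(x_n)$ with $\tau$-limit $x$.
\end{itemize}
Then (i) and (ii) are equivalent. If $\tau$ is metrizable, they are also equivalent to (iii).
\end{proposition}

\begin{proof}
$(i)\Rightarrow(ii)$: Order the pairs $(U,z)$ with $z\in x+U$ by reverse inclusion of $U$.
The net $(U,z)\mapsto z$ converges to $x$, and the limit inferior of $f$ along it is $f_\tau(x)$.

$(ii)\Rightarrow(i)$: A net which converges to $x$ is eventually in each $x+U$.

The implication $(i)\Rightarrow(iii)$ is trivial.

$(iii)\Rightarrow(ii)$: Let $(U_k)$ be a decreasing neighborhood base of $0$.
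Suppose that $f_\tau(x)<c<f(x)$ on a set $A$ of positive measure, where $c\in\mathbb Q$.
Since $\inf_{x+U_k}f<c$ on $A$, there are nonempty finite sets $D_k\subset x+U_k$ with $\mu(A\cap\{\min_{z\in D_k}f(z)\ge c\})<2^{-k}$.
Listing $D_1,D_2,\dots$ one after the other gives a sequence $x_n\to x$.
By the Borel-Cantelli lemma, $\liminf_nf(x_n)\le c<f(x)$ a.e.\ on $A$, which contradicts (iii).
\end{proof}

\begin{remark}\label{r:stable}
Stable lower semi-continuity implies order $\kappa$-lower semi-continuity, and hence order $\rho$-lower semi-continuity.
Indeed, by \cite{DJK} it means that $f(x)=\sup_V\inf_Vf_s$ for all $x\in X$.
Here $f_s(\sum_kx_k1_{A_k}):=\sum_kf(x_k)1_{A_k}$, and $V$ runs through the sets of step functions $\tilde x$ satisfying $|\langle\tilde x-x,y_m\rangle|\le r$ on $\{m\le n\}$ for all $m$, where $y_m\in L^0(Y)$, $r\in L^0$ is strictly positive and $n$ is a measurable $\mathbb N$-valued function.
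Given $V$, there are sets $A$ of measure arbitrarily close to one on which $n\le N$, $r\ge\epsilon$ and $y_1,\dots,y_N\in K$, for some constants $N$ and $\epsilon>0$ and some norm compact absolutely convex $K$.
If $p_K(z-x)\le\epsilon$, then $z1_A+x1_{A^c}\in V$.
Hence $\inf_Vf_s\le f_\kappa(x)$ on $A$, and therefore $f(x)\le f_\kappa(x)$.
\end{remark}

\subsection{Minorization result}
The next theorem produces affine minorants of $f$ which come arbitrarily close to the envelope at a given point.

\begin{theorem}\label{t:minorant}
Let $\tau$ be a locally convex topology on $X$, let $f\colon X\to\bar L^0$ be proper convex with $f(x_0)\in L^0$, and let $x\in X$ and $c\in\mathbb R$.
Up to a null set, $\{f_\tau(x_0)>-\infty\}\cap\{f_\tau(x)>c\}$ is covered by countably many sets $B\in\mathcal F$ with the following property.
There are a $\tau$-continuous seminorm $p$ and a linear map $T\colon X\to L^0$ such that
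\[
|Tz|\le p(z)\quad\text{and}\quad f(z)\ge c+T(z-x)\ \text{ on }B\qquad\text{for all }z\in X.
\]
\end{theorem}

\begin{proof}
The suprema defining $f_\tau(x_0)$ and $f_\tau(x)$ are attained along countable families.
Hence the set in question is covered by countably many sets
\[
B=\{f(x_0)\le m\}\cap\Big\{\inf_{q(z-x_0)\le1}f(z)\ge-m\Big\}\cap\Big\{\inf_{r(z-x)\le1}f(z)\ge c\Big\},
\]
where $m\in\mathbb N$ and $q,r$ are $\tau$-continuous seminorms.
Fix such a set. The inequalities in the two steps below are understood on $B$.

{\it Step 1.} We find a $\tau$-continuous seminorm $p$ with
\begin{equation}\label{eq:cone}
f(z)+p(z-x)\ge c\quad\text{for all }z\in X.
\end{equation}
If $t:=q(z-x_0)>1$, then convexity gives
\[
-m\le f\big((1-\tfrac1t)x_0+\tfrac1tz\big)\le(1-\tfrac1t)m+\tfrac1tf(z),
\]
so that $f(z)\ge-2mt$.
Consequently $f(z)\ge-m-2mq(z-x_0)$ for all $z\in X$.
Put $N:=|c|+m+2mq(x-x_0)$ and $p:=2mq+Nr$.
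If $r(z-x)\le1$, then \eqref{eq:cone} holds by the definition of $B$.
Otherwise
\[
f(z)+p(z-x)\ge-m-2mq(z-x_0)+2mq(z-x)+N\ge|c|.
\]

{\it Step 2.} For $h\in X$ define $g(h):=0$ on $B^c$ and
\[
g(h):=\inf\big\{t(f(z)-c)+p(h-t(z-x))\colon t>0,\ z\in X\big\}\quad\text{on }B.
\]
By \eqref{eq:cone} and the triangle inequality, $g(h)\ge-p(h)$.
Taking $z=x_0$ and $t\downarrow0$ gives $g(h)\le p(h)$.
Thus $g$ maps $X$ to $L^0$, and it is positively homogeneous.
For $t,t'>0$ and $z''=(tz+t'z')/(t+t')$ one has
\begin{align*}
(t+t')(f(z'')-c)&\le t(f(z)-c)+t'(f(z')-c),\\
(t+t')(z''-x)&=t(z-x)+t'(z'-x),
\end{align*}
which shows that $g$ is subadditive.
By (A) there is a linear map $T\le g$.
Then $|Tz|\le p(z)$ on $\Omega$, and $T(z-x)\le g(z-x)\le f(z)-c$ on $B$.
\end{proof}

\section{Fenchel-Moreau duality and the optimal topology}\label{s:main}

We begin with linear maps.

\begin{lemma}\label{l:linear}
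Let $T\colon X\to L^0$ be linear.
\begin{itemize}
\item[(i)] If $|Tx|\le p(x)$ for all $x\in X$ and a $\rho$-continuous seminorm $p$, then $T=\langle\cdot,y\rangle$ for some $y\in L^0(Y)$.
\item[(ii)] If $T=T^{\ast\ast}$, then $T=\langle\cdot,y\rangle$ for some $y\in L^0(Y)$. If moreover $T=\ell(\cdot)1_\Omega$ for a linear functional $\ell$, then $\ell$ is given by an element of $Y$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) There are $K_1,\dots,K_n\in\mathcal R$ with $p\le\sum_ip_{K_i}$.
By (A), the map $(x,\dots,x)\mapsto Tx$ extends to a linear map on $X^n$ which is dominated by $\sum_ip_{K_i}(x_i)$.
Hence $T=\sum_iT_i$ with linear maps $T_i\le p_{K_i}$, and we may assume that $p=p_K$ with $K\in\mathcal R$.

For $A\in\mathcal F$ the functional $x\mapsto\int_ATx\,d\mu$ is dominated by $\mu(A)p_K$.
Since $K$ is absolutely convex and $\sigma(Y,X)$-compact, the bipolar theorem in the algebraic dual of $X$ shows that this functional is given by a unique $G(A)\in\mu(A)K$.
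The set function $G$ is additive, and it is countably additive because $K$ is bounded.
Let $y$ be its Bochner density.
Then $\int_ATx\,d\mu=\int_A\langle x,y\rangle\,d\mu$ for all $A\in\mathcal F$, so that $Tx=\langle x,y\rangle$.

(ii) Let $y\in L^0(Y)$ and $x\in X$.
One has $k(\langle x,y\rangle-Tx)\le T^\ast(y)$ for all $k\in\mathbb Z$, so $Tx=\langle x,y\rangle$ on $A_y:=\{T^\ast(y)<\infty\}$.
Since $0=T0=\sup_y\{-T^\ast(y)\}$, countably many of the sets $A_y$ cover $\Omega$ up to a null set.
Pasting the corresponding functions together gives the first claim.
For the second claim, choose $A$ of positive measure on which $y$ is bounded. Then $\ell$ is given by $\mu(A)^{-1}\int_Ay\,d\mu$.
\end{proof}

We can now prove the main result.
By Remark \ref{r:stable}, it contains the sufficiency of stable lower semi-continuity established in \cite{DJK}.

\begin{theorem}\label{t:main}
Let $\tau$ be a locally convex topology on $X$ with $\kappa\subset\tau\subset\rho$, and let $f\colon X\to\bar L^0$ be proper convex.
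Then $f$ has the representation \eqref{eq:rep} if and only if it is order $\tau$-lower semi-continuous.

More precisely, let $f(x_0)\in L^0$ and $\Omega_0:=\{f_\tau(x_0)>-\infty\}$.
Then for all $x\in X$,
\begin{equation}\label{eq:biconj}
f^{\ast\ast}(x)=f_\tau(x)\ \text{ on }\Omega_0,\qquad f^{\ast\ast}(x)=-\infty\ \text{ on }\Omega_0^c.
\end{equation}
\end{theorem}

\begin{proof}
Let $x\in X$, $y\in L^0(Y)$ and $\epsilon>0$, and let $K$ be norm compact and absolutely convex.
If $p_K(z-x)\le\epsilon$, then
\[
f(z)\ge\langle z,y\rangle-f^\ast(y)\ge\langle x,y\rangle-f^\ast(y)-\epsilon\quad\text{on }\{y\in K\}.
\]
Hence $f_\kappa(x)\ge\langle x,y\rangle-f^\ast(y)$ on $\{y\in K\}$, and by tightness on all of $\Omega$.
This proves
\begin{equation}\label{eq:chain}
f^{\ast\ast}\le f_\kappa\le f_\tau\le f.
\end{equation}
On $\Omega_0^c$ it follows that $f^{\ast\ast}(x_0)=-\infty$.
There $f^\ast(y)=+\infty$ for every $y$, and so $f^{\ast\ast}(x)=-\infty$ for every $x$.

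Next, let $x\in X$ and $c\in\mathbb Q$, and take $B$, $p$ and $T$ from Theorem \ref{t:minorant}.
Since $\tau\subset\rho$, Lemma \ref{l:linear}(i) gives $y\in L^0(Y)$ with $T=\langle\cdot,y\rangle$.
On $B$ one has $\langle z,y\rangle-f(z)\le\langle x,y\rangle-c$ for all $z\in X$, and hence
\[
f^{\ast\ast}(x)\ge\langle x,y\rangle-f^\ast(y)\ge c\quad\text{on }B.
\]
Thus $f^{\ast\ast}(x)\ge c$ on $\Omega_0\cap\{f_\tau(x)>c\}$ for every rational $c$.
Together with \eqref{eq:chain} this gives \eqref{eq:biconj}.

If $f=f_\tau$, then $\Omega_0=\Omega$ and so $f=f^{\ast\ast}$.
If $f=f^{\ast\ast}$, then $f=f_\tau$ by \eqref{eq:chain}.
The first assertion now follows from Proposition \ref{p:lsc}.
\end{proof}

In scalar duality the finest admissible topology is the Mackey topology.
The next theorem shows that $\rho$ takes over this role.

\begin{theorem}\label{t:optimal}
Suppose that $\mu$ is not purely atomic, and let $\tau$ be a locally convex topology on $X$.
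Every proper convex, order $\tau$-lower semi-continuous function $f\colon X\to\bar L^0$ satisfies \eqref{eq:rep} if and only if $\tau\subset\rho$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{t:main} applied to $\rho$.
For necessity, let $p$ be a $\tau$-continuous seminorm and put
\[
K:=\{y\in Y\colon|\langle x,y\rangle|\le p(x)\text{ for all }x\in X\}.
\]
We show that $p=p_K$ and $K\in\mathcal R$.
Every linear map $T\colon X\to L^0$ dominated by $p$ is order $\tau$-lower semi-continuous, so Lemma \ref{l:linear}(ii) applies to it.
In particular, $K$ contains all linear functionals dominated by $p$.
Therefore $p=p_K$, and $K$ is $\sigma(Y,X)$-compact.
The span of $K$, with unit ball $K$, is the dual of the seminormed space $(X,p)$ and thus a Banach space.
Its inclusion into $Y$ has a closed graph, because $X$ separates the points of $Y$.
Hence $K$ is norm bounded.

Let $G$ be a vector measure on the Borel sets of $(0,1)$ with $G(E)\in\lambda(E)K$ for all $E$.
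For $x\in X$ let $g_x$ be the density of $\langle x,G(\cdot)\rangle$.
Then $Tx:=g_x(\theta)1_{\Omega_1}$ is linear in $x$ and dominated by $p$, so $T=\langle\cdot,y\rangle$ for some $y\in L^0(Y)$.
Let $Y_0$ be a separable subspace which contains almost all values of $y$.
By the Lindel\"of property, $Y_0\setminus K$ is covered by countably many of the open sets $\{|\langle x,\cdot\rangle|>p(x)\}$.
It follows that $y\in K$ a.e., so $y$ is bounded.
Write $E_P[y\mid\theta]=g(\theta)$ with $g$ Bochner integrable on $(0,1)$.
Then
\[
\Big\langle x,\int_Eg\,d\lambda\Big\rangle=\int_{\{\theta\in E\}}\langle x,y\rangle\,dP=\int_Eg_x\,d\lambda=\langle x,G(E)\rangle
\]
for all $x$ and $E$.
Thus $g$ is a density of $G$, and $K$ has the RNP by (B).
\end{proof}

\begin{remark}
In Theorem \ref{t:main} one cannot replace $\kappa$ by $\sigma(X,Y)$ if $\dim Y=\infty$ and $\mu$ is not purely atomic.
Take linearly independent unit vectors $e_n\in Y$, put $y:=1_{\Omega_1}\sum_n\theta^ne_n$, and consider $f:=\langle\cdot,y\rangle$, which satisfies \eqref{eq:rep}.
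For each finite $F\subset Y$ there is $z\in X$ which annihilates $F$ but not all $e_n$.
On $\Omega_1$ the function $f(z)$ is a nonzero power series in $\theta$, so it is a.e.\ different from zero there.
Hence $\inf_{k\in\mathbb Z}f(kz)=-\infty$ on $\Omega_1$, and so $f_{\sigma(X,Y)}(0)=-\infty$ on $\Omega_1$.
\end{remark}

\section{Duality under sequential lower semi-continuity}\label{s:seq}

We turn to the question whether \eqref{eq:lsc} may be restricted to sequences or to bounded nets.

\begin{definition}
A function $f\colon X\to\bar L^0$ is said to
\begin{itemize}
\item[(i)] be \emph{boundedly lower semi-continuous} if \eqref{eq:lsc} holds for all norm bounded nets with $\sigma(X,Y)$-limit $x$,
\item[(ii)] have the \emph{Fatou property} if \eqref{eq:lsc} holds for all sequences with $\sigma(X,Y)$-limit $x$,
\item[(iii)] have the \emph{norm Fatou property} if \eqref{eq:lsc} holds for all sequences with norm limit $x$.
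\end{itemize}
\end{definition}

By Theorem \ref{t:main} with $\tau=\kappa$, the representation \eqref{eq:rep} implies (i).
The uniform boundedness principle shows that (i) implies (ii), and (ii) clearly implies (iii).
We shall use the following condition on the dual pair.
\begin{itemize}
\item[(W)] Every $\sigma(X,Y)$-null sequence in $X$ is $\sigma(X,X^\ast)$-null.
\end{itemize}
The next two lemmas prepare a counterexample.
The first one provides a random copy of $\ell^1$.

\begin{lemma}\label{l:sequence}
Suppose that (W) fails or that $X^\ast$ does not have the RNP.
Then there are finitely valued Borel functions $u_n\colon S\to B_X$, $n\in\mathbb N$, a Borel set $S_0\subset S$ with $\nu(S_0)>0$, and $\delta>0$ with the following properties.
\begin{itemize}
\item[(i)] For every $y\in Y$ one has $\langle u_n,y\rangle\to0$ $\nu$-a.e.
\item[(ii)] For every $s\in S_0$ there is $\xi_s\in B_{X^\ast}$ with $\xi_s(u_n(s))\ge\delta$ for all $n$.
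\item[(iii)] For every $s\in S_0$ the operator $U_s\colon\ell^1\to Y^\ast$, $U_sc:=\sum_nc_nu_n(s)$, is injective.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1.} We find finitely valued Borel functions $w_n\colon S\to B_X$ which satisfy (i), and which satisfy (ii) on a Borel set $S_1$ with $\nu(S_1)>1/2$.
If (W) fails, take a $\sigma(X,Y)$-null sequence which is not weakly null.
It is bounded, and after rescaling, a subsequence serves as a sequence of constant functions $w_n$.

Suppose now that $X^\ast$ does not have the RNP.
By (C) there are $\delta>0$ and a nonempty set $D_\emptyset\subset B_{X^\ast}$ all of whose nonempty relatively weak$^\ast$ open subsets have diameter greater than $4\delta$.
We define such subsets $D_\pi$ recursively for all finite sequences $\pi$ of signs.
Given $D_\pi$, choose $\xi,\xi'\in D_\pi$ and $x_\pi\in B_X$ with $\xi(x_\pi)-\xi'(x_\pi)>4\delta$.
Let $r_\pi\in[-1,1]$ be the midpoint of $\xi(x_\pi)$ and $\xi'(x_\pi)$, and put
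\[
D_{(\pi,\pm1)}:=\{\eta\in D_\pi\colon\pm(\eta(x_\pi)-r_\pi)>2\delta\}.
\]
For $s\in S$ write $s|i:=(s_1,\dots,s_i)$.
By compactness there is a functional $\xi_s$ which lies in the weak$^\ast$ closure of every $D_{s|i}$.
It satisfies $s_{i+1}(\xi_s(x_{s|i})-r_{s|i})\ge2\delta$ for all $i\ge0$.
Define
\[
w_n(s):=\frac1{n^2}\sum_{i=0}^{n^2-1}s_{i+1}x_{s|i},\qquad b_n(s):=\frac1{n^2}\sum_{i=0}^{n^2-1}s_{i+1}r_{s|i}.
\]
Then $\xi_s(w_n(s))\ge2\delta+b_n(s)$.
The summands of $\langle w_n,y\rangle$ are orthogonal in $L^2(\nu)$, and so are those of $b_n$.
Hence $\int\langle w_n,y\rangle^2d\nu\le\|y\|^2/n^2$ and $\int b_n^2\,d\nu\le1/n^2$, so both sequences tend to zero a.e.
After discarding finitely many $n$, the set $S_1:=\{\sup_n|b_n|\le\delta\}$ has measure greater than $1/2$.

{\it Step 2.} We obtain (iii) for a subsequence $u_m=w_{n_m}$ by Mazur's selection argument for basic sequences.
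Put $n_1:=1$ and suppose that $u_1,\dots,u_m$ are chosen.
Their values span a finite dimensional space $E_m$.
Take a finite set $F_m\subset B_Y$ with $\max_{y\in F_m}\langle e,y\rangle\ge(1-4^{-m})\|e\|$ for all $e\in E_m$.
By (i) we can choose $n_{m+1}>n_m$ such that $\max_{y\in F_m}|\langle u_{m+1},y\rangle|\le4^{-m}\delta$ outside a set of measure at most $2^{-m-1}$.
Remove these exceptional sets from $S_1$ and call the rest $S_0$. Then $\nu(S_0)>0$.

For $s\in S_0$, $e\in E_m$ and $t\in\mathbb R$ one has
\[
\|e+tu_{m+1}(s)\|\ge(1-3\cdot4^{-m})\|e\|.
\]
If $|t|\delta\ge2\|e\|$, this follows from $\|u_{m+1}(s)\|\ge\delta$. Otherwise it follows by testing with $F_m$.
Let $\gamma:=\prod_{m\ge1}(1-3\cdot4^{-m})>0$.
If $c_m$ is the first nonzero coordinate of $c\in\ell^1$, then iteration gives $\|U_sc\|\ge\gamma\delta|c_m|>0$.
\end{proof}

The second lemma describes the convex set.
Let $I:=\{a,b\}\cup\mathbb N^2$, where $\mathbb N=\{1,2,\dots\}$.
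Let $(e_i)_{i\in I}$ be the unit vectors of $\ell^1(I)$, and $\ell^1_+(I)$ its positive cone.
For $t\in(0,1)$ write $t_j:=2^{-j}\lfloor2^jt\rfloor$.
For $c\in\ell^1_+(I)$ put $d(c):=c_a-\sum_{k,j}c_{kj}/k^2$, and define
\begin{align*}
C(t)&:=\Big\{c\in\ell^1_+(I)\colon\sum_{k,j}\frac{c_{kj}}k=1,\ \ d(c)=0,\ \ c_b=\sum_{k,j}\frac{t_jc_{kj}}{k^2}\Big\},\\
N(t)&:=\Big\{c\in\ell^1_+(I)\colon d(c)>0,\ \ c_b=t\,d(c)+\sum_{k,j}\frac{t_jc_{kj}}{k^2}\Big\}.
\end{align*}
The set $C(t)$ is convex and does not contain $0$. It contains the vectors
\[
v_{kj}(t):=\tfrac1k(e_a+t_je_b)+ke_{kj},\quad k,j\in\mathbb N.
\]

\begin{lemma}\label{l:set}
The sets $N(t)$, $t\in(0,1)$, are pairwise disjoint.
If a norm bounded sequence in $C(t)$ converges coordinatewise to $c$, then $c\in C(t)\cup N(t)$.
\end{lemma}

\begin{proof}
If $c\ge0$ and $d(c)>0$, then $t\mapsto t\,d(c)+\sum t_jc_{kj}/k^2$ is strictly increasing. This proves the first claim.

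Let $(c^n)$ be a bounded sequence in $C(t)$ with coordinatewise limit $c$.
By Fatou's lemma, $c\in\ell^1_+(I)$ and $d(c)\ge0$.
For each $n$ one has
\[
c^n_b-tc^n_a=\sum_{k,j}\frac{t_j-t}{k^2}\,c^n_{kj}.
\]
The coefficients $(t_j-t)/k^2$ form an element of $c_0(\mathbb N^2)$, so this identity passes to the limit.
It then reads $c_b=t\,d(c)+\sum t_jc_{kj}/k^2$.
If $d(c)>0$, this means that $c\in N(t)$.

If $d(c)=0$, then $\sum c^n_{kj}/k^2=c^n_a\to c_a=\sum c_{kj}/k^2$.
Scheff\'e's lemma gives $\sum|c^n_{kj}-c_{kj}|/k^2\to0$, and by the Cauchy-Schwarz inequality
\[
\sum_{k,j}\frac{|c^n_{kj}-c_{kj}|}k\le\|c^n-c\|_1^{1/2}\Big(\sum_{k,j}\frac{|c^n_{kj}-c_{kj}|}{k^2}\Big)^{1/2}\to0.
\]
Hence $\sum c_{kj}/k=1$ and $c\in C(t)$.
\end{proof}

\begin{proposition}\label{p:counter}
Suppose that $\mu$ is not purely atomic, and that (W) fails or $X^\ast$ does not have the RNP.
Then there is a proper convex, boundedly lower semi-continuous function $f\colon X\to\bar L^0$ which does not satisfy \eqref{eq:rep}.
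\end{proposition}

\begin{proof}
Take $(u_n)$, $S_0$ and $\delta$ from Lemma \ref{l:sequence} and relabel the sequence as $(u_i)_{i\in I}$, so that $U_s$ acts on $\ell^1(I)$.

{\it Step 1.} We define $f$.
Fix $x\in X$.
The map $(s,c)\mapsto\|U_sc-x\|$ is Borel in $s$ and continuous in $c$, and hence jointly Borel.
Thus the set of all $(s,t,c)\in S_0\times(0,1)\times\ell^1(I)$ with $U_sc=x$ and $c\in C(t)$ is Borel, and the same is true with $N(t)$ in place of $C(t)$.
On both sets the projection $(s,t,c)\mapsto(s,t)$ is injective, by Lemma \ref{l:sequence}(iii).
Injective continuous images of Borel sets in Polish spaces are Borel \cite[Theorem 15.1]{Kechris}.
Therefore
\[
\{(s,t)\in S_0\times(0,1)\colon x\in U_sC(t)\}\quad\text{and}\quad\{(s,t)\in S_0\times(0,1)\colon x\in U_sN(t)\}
\]
are Borel sets.
By Lemma \ref{l:set} and the injectivity of $U_s$, the second set contains at most one point $(s,t)$ for each $s$.
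Fubini's theorem yields
\begin{equation}\label{eq:null}
P\big(\zeta\in S_0,\ x\in U_\zeta N(\theta)\big)=0\quad\text{for every }x\in X.
\end{equation}

On $\{\zeta\in S_0\}\subset\Omega_1$ consider the finitely valued $X$-valued functions
\[
x_{kj}:=U_\zeta v_{kj}(\theta)=\tfrac1k\big(u_a(\zeta)+\theta_ju_b(\zeta)\big)+ku_{kj}(\zeta).
\]
Choose $x_0\in X$ such that $A:=\{\zeta\in S_0,\ x_{11}=x_0\}$ has positive measure, and define
\[
f(x):=\begin{cases}+\infty&\text{on }A\cap\{x\notin U_\zeta C(\theta)\},\\0&\text{elsewhere.}\end{cases}
\]
Then $f$ is convex and $f(x_0)=0$.

{\it Step 2.} We show that \eqref{eq:rep} fails at $0$.
Since $U_s$ is injective and $0\notin C(t)$, one has $f(0)=+\infty$ on $A$.
Let $y\in L^0(Y)$.
For each value $z$ of $x_{kj}$ one has $f(z)=0$ on $\{x_{kj}=z\}$.
Hence
\[
f^\ast(y)\ge\langle x_{kj},y\rangle\quad\text{on }A\text{ for all }k,j.
\]
Apply Lemma \ref{l:sequence}(i) to a countable dense subset of a separable subspace which contains almost all values of $y$.
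As the $u_i$ are uniformly bounded, it follows that $\langle u_{kj}(\zeta),y\rangle\to0$ a.e.\ on $A$ as $j\to\infty$.
Thus $f^\ast(y)\ge\frac1k\langle u_a(\zeta)+\theta u_b(\zeta),y\rangle$ on $A$.
Letting $k\to\infty$ gives $f^\ast(y)\ge0$ on $A$.
Therefore $f^{\ast\ast}(0)\le0<f(0)$ on $A$.

{\it Step 3.} We show that $f$ is boundedly lower semi-continuous.
Fix $x\in X$ and $R\ge\|x\|$.
The closed span $Z$ in $Y^\ast$ of $x$ and all values of the $u_i$ is separable, so there is a sequence $(y_l)$ in $Y$ which separates the points of $Z$.
Put
\[
W_m:=\{z\in X\colon\|z\|\le R,\ |\langle z-x,y_l\rangle|\le1/m\text{ for all }l\le m\}.
\]
A net in $RB_X$ with $\sigma(X,Y)$-limit $x$ is eventually in each $W_m$.
It therefore suffices to prove that $f(x)\le h:=\sup_m\inf_{z\in W_m}f(z)$.
This is clear outside $A\cap\{h<\infty\}$.

Each of the infima is attained along a countable set.
Using also \eqref{eq:null} and Lemma \ref{l:sequence}(i), we see that for almost every $\omega\in A\cap\{h<\infty\}$ the following holds with $s=\zeta(\omega)$ and $t=\theta(\omega)$:
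\begin{itemize}
\item for each $m$ there is $c^m\in C(t)$ with $U_sc^m\in W_m$,
\item $(\langle u_i(s),y_l\rangle)_{i\in I}\in c_0(I)$ for each $l$,
\item $x\notin U_sN(t)$.
\end{itemize}
Fix such an $\omega$.
Since $c^m\ge0$, Lemma \ref{l:sequence}(ii) gives $\delta\|c^m\|_1\le\xi_s(U_sc^m)\le R$.
Along a subsequence, $(c^m)$ converges coordinatewise to some $c$, and $c\in C(t)\cup N(t)$ by Lemma \ref{l:set}.
By the second property, along this subsequence,
\[
\langle U_sc,y_l\rangle=\lim_m\langle U_sc^m,y_l\rangle=\langle x,y_l\rangle\quad\text{for all }l.
\]
Hence $U_sc=x$.
The third property excludes $c\in N(t)$.
Thus $c\in C(t)$ and $f(x)(\omega)=0$, as required.
\end{proof}

We arrive at the sequential form of the duality theorem.

\begin{theorem}\label{t:seq}
Suppose that $\mu$ is not purely atomic. The following statements are equivalent.
\begin{itemize}
\item[(i)] $Y=X^\ast$ and $Y$ has the RNP.
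\item[(ii)] Every proper convex $f\colon X\to\bar L^0$ with the norm Fatou property satisfies \eqref{eq:rep}.
\item[(iii)] Every proper convex $f\colon X\to\bar L^0$ with the Fatou property satisfies \eqref{eq:rep}.
\end{itemize}
If $X=Y^\ast$, or $Y=X^\ast$, or one of $X$ and $Y$ is separable, then they are also equivalent to
\begin{itemize}
\item[(iv)] Every proper convex, boundedly lower semi-continuous $f\colon X\to\bar L^0$ satisfies \eqref{eq:rep}.
\end{itemize}
For $X=Y^\ast$ the four statements hold if and only if $Y$ is reflexive.
The implication $(i)\Rightarrow(ii)$ holds for every $\sigma$-finite $\mu$.
\end{theorem}

\begin{proof}
Under (i) the topology $\rho$ is the norm topology.
Hence (ii) follows from Proposition \ref{p:lsc} and Theorem \ref{t:main}, whatever $\mu$ is.
The implications $(ii)\Rightarrow(iii)\Rightarrow(iv)$ hold for every pair, because the class of functions decreases.

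If (iv) holds, then by Proposition \ref{p:counter} condition (W) is satisfied and $X^\ast$ has the RNP.
To obtain (i) from (iii) or (iv), it thus remains to show that $Y=X^\ast$.

Assume (iii) and let $\xi\in X^\ast$.
By (W) the function $\xi(\cdot)1_\Omega$ has the Fatou property.
It therefore satisfies \eqref{eq:rep}, and $\xi\in Y$ by Lemma \ref{l:linear}(ii).

Assume (iv) and that $X$ or $Y$ is separable.
Then the image of $Y$ in $X^\ast$ is separable; in the first case this follows from (C).
Hence $\sigma(X,Y)$ is metrizable on bounded subsets of $X$.
By (W), the function $\xi(\cdot)1_\Omega$ is boundedly lower semi-continuous for every $\xi\in X^\ast$, and we conclude as before.

Finally, assume (iv) and $X=Y^\ast$.
By (C), every bounded sequence in $X$ spans a subspace with separable dual, and so it has a weakly Cauchy subsequence.
This subsequence converges weak$^\ast$, and by (W) it converges weakly.
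By the Eberlein-\v{S}mulian theorem $X$ is reflexive. Hence $Y$ is reflexive and $Y=X^\ast$.
Conversely, if $X=Y^\ast$ and $Y$ is reflexive, then (i) holds by (B).
\end{proof}

We do not know exactly which of the remaining dual pairs satisfy (iv).

\begin{remark}
For $R\ge\|x_0\|$, where $f(x_0)\in L^0$, let $f^R$ be equal to $f$ on $RB_X$ and to $+\infty$ elsewhere.
The ball $RB_X$ is $\sigma(X,Y)$-closed, and on it $\kappa$ agrees with $\sigma(X,Y)$.
By Theorem \ref{t:main}, a proper convex $f$ is therefore boundedly lower semi-continuous if and only if every $f^R$ satisfies \eqref{eq:rep}.
Thus, if $\mu$ is not purely atomic, the dual of every non-reflexive space carries a proper convex function which has no dual representation although all its truncations $f^R$ have one.
In particular, on $L^\infty[0,1]$ paired with $L^1[0,1]$ the Fatou property does not imply \eqref{eq:rep}, whereas order lower semi-continuity for the Mackey topology does.
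\end{remark}

\begin{remark}
If $X$ is separable, then a single countable set $H\subset L^0(Y)$ serves in \eqref{eq:rep} for all $x$.
Indeed, let $(x_i)$ be dense in $X$, and choose $H$ such that each of the suprema $\sup_y\{\langle x_i,y\rangle-f^\ast(y)-\|y\|/m\}$, $i,m\in\mathbb N$, is attained along $H$.
Given $x$ and $m$, pick $i$ with $\|x-x_i\|\le1/m$. This gives
\[
\sup_{y'\in H}\{\langle x,y'\rangle-f^\ast(y')\}\ge\langle x,y\rangle-f^\ast(y)-2\|y\|/m\quad\text{for all }y\in L^0(Y),
\]
and we let $m\to\infty$.
Combined with Theorem \ref{t:seq}, this shows the following for a Banach space $X$ with separable dual.
A proper convex $f\colon X\to\bar L^0$, viewed as a process indexed by $X$, has a modification with convex lower semi-continuous paths if and only if it has the norm Fatou property.
\end{remark}

\end{document}
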